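# Strategic Secrecy in Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether team members will tell each other which of two hypotheses they believe. The setting is Klein's (2013) experimentation game with exactly one good risky arm, here with $N$ players, unobserved allocations, and finite, inconclusive, conditionally independent private signals. Let the good arm pay at least twice the safe arm. With a common belief, the unique equilibrium is efficient. Yet among partners who keep experimenting, those who follow this equilibrium are the worst a player can have. As a result, if the pooled posterior is never exactly one half, no pre-play mechanism with unverifiable reports and no transfers is efficient. A sole informed player who can either disclose his signal or keep silent never discloses to any effect. Public cheap talk by a fixed number of informed players becomes uninformative as the team grows. For general Poisson bandits without a safe arm, lying to a trusting team always pays if news consists of breakthroughs, and never if it consists of breakdowns.

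**Keywords:** Strategic Experimentation, Three-Armed Bandit, Private Information, Disclosure, Cheap Talk.

**JEL Classification Numbers:** C73, D82, D83.

## 1 Introduction

Several laboratories know that exactly one of two methods works, and all can copy the right method once one of them succeeds with it. One laboratory has private evidence about which method that is. Will it share the evidence? There is no race to be won, and if success is valuable enough, nobody has to be persuaded to work. There would seem to be no reason to let a partner pursue the wrong idea.

Klein (2013) has studied such a team when its members hold a common belief. He shows that, for high stakes, the efficient policy is an equilibrium: everybody works on the more likely hypothesis, which I call the *favorite*. I add private signals to his model. In the baseline case, breakthroughs are public but allocations are not, so that a player's signal reaches his partners only if he communicates it.

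The central observation is that a player wants to work on the favorite himself, but wants his partners to work on the other hypothesis, the *underdog*. A partner on the favorite succeeds when the player is already doing the right thing. A partner on the underdog alerts him exactly when he is wrong. I show that myopic play secures the efficient per-capita payoff against any known plans of partners who keep experimenting. The player can do strictly better unless their combined allocation is that of the symmetric efficient policy. Against working partners, the first best is thus also the minmax payoff.

This has three consequences. First, if the pooled evidence is never exactly balanced, no mediator can achieve efficiency by collecting unverifiable reports before play. Indeed, the truth would be each player's worst report. The other two consequences are derived for a good arm that pays at least twice the safe arm. If a single informed player may either prove his signal or keep silent, every equilibrium has the same outcome as the game without communication. And public cheap talk by a fixed number of informed players conveys almost nothing to a large team.

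What drives these results is the nature of the news. For Poisson bandits with arbitrary intensities and no safe arm, I show that the first best is a floor on a player's best-response payoff if the good arm generates more events than the bad arm. If it generates fewer, the first best is a ceiling, and truthful communication is an equilibrium.

Section 2 discusses earlier work, Section 3 sets up the model, and Section 4 solves the planner's problem. Section 5 contains the main results, Section 6 varies the monitoring and the news, and Section 7 concludes. Auxiliary results and the longer proofs are in the Appendix.

## 2 Related Literature

The closest paper is Klein (2013), which builds on Keller et al. (2005) and Klein & Rady (2011). For two players with a common belief and observed actions, it shows that an efficient Markov equilibrium exists if and only if $\frac gs\ge\frac{4(r+\lambda)}{2r+3\lambda}$, in the notation below. The optimality of myopic play for a single agent facing two arms of opposite types goes back to Feldman (1962); see Presman (1990) for Poisson bandits. With one risky arm, Hörner et al. (2022) show that the worst average equilibrium payoff tends to the single-agent value as actions become frequent. Their punishments use the safe arm, whereas my bound concerns partners who keep working.

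Work on private information in experimenting teams has centered on how much the partners work. In Campbell et al. (2014), a partner conceals information to keep the other one working. Dong (2018) studies signaling through effort with one risky arm. Heidhues et al. (2015) show that private payoffs and cheap talk can restore efficiency, and Renault et al. (2025) analyze private payoffs without communication. In the present paper, secrecy arises although nobody ever shirks. Nor is there a prize for being first, as there is in Chatterjee & Evans (2004). I take the assumption of hidden actions and public successes from Bonatti & Hörner (2011).

It is known from single-agent problems that good news about the alternative one is not favoring can be the more useful news; see Che & Mierendorff (2019) and Lizzeri et al. (2024). The latter also contrast good and bad news in this respect. To my knowledge, the minmax property and its implications for communication are new. The unraveling argument of Milgrom (1981) needs a worst-case belief with which to meet silence (see Hagenbach et al., 2014). Here there is none, because the worst case for each type is to be known. My uniqueness proof uses the method of Rosen (1965).

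## 3 The Model

Each of $N\ge2$ players divides a unit flow of a resource among a safe arm and two risky arms, A and B. The safe arm pays $s>0$. Exactly one risky arm is good, the same one for all players. Per unit of resource, the good arm yields breakthroughs at rate $\lambda$ and an expected flow payoff of $g>s$. The bad arm yields nothing. Payoffs are discounted at rate $r>0$ and expressed in flow units.

Breakthroughs, and the arm on which they occur, are public. After the first one, everybody uses the good arm. Allocations are unobserved. A *plan* for player $i$ is therefore a measurable path $(k_{i,A},k_{i,B})(t)$ of shares devoted to the risky arms, followed until the first breakthrough. Plans that agree almost everywhere are identified. A plan is *risky* if $k_{i,A}+k_{i,B}\equiv1$. It is then described by its *tilt* $v_i:=k_{i,A}-k_{i,B}\in[-1,1]$. I write $V_i:=\sum_{j\ne i}v_j$.

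I assume throughout that
$$\frac gs>\frac{2r+N\lambda}{r+N\lambda}.\tag{1}$$
For $N=2$, this includes all of Klein's high stakes. I say that stakes are *very high* if $g\ge2s$, which implies (1). In calculations, I choose the unit of time so that $\lambda=2$, and set $\rho:=r+N$.

If $p$ is the probability that A is good, I call $\frac12\ln\frac p{1-p}$ the *index* of this belief. The common prior has index $\bar x\in\mathbb R$. Before play, each player privately observes a signal with finitely many realizations, each of which has positive probability in both states. Signals are independent conditional on the state. I identify player $i$'s signal with half its log-likelihood ratio, $\ell_i$, and call him *informed* if $\ell_i$ is not constant. The *pooled index* is $x:=\bar x+\sum_i\ell_i$.

Under risky plans and absent a breakthrough, an observer who knew all signals and plans would have the index
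$$x_t=x-\int_0^t\sum_jv_j .$$
The probability that A is good and no breakthrough has occurred by $t$ is $e^{-Nt+x_t}/(2\cosh x)$. For B, replace $x_t$ by $-x_t$. Conditional on the signals, player $i$'s payoff is thus
$$u_i=g-\frac{rg}{2\cosh x}L_i,\qquad L_i:=\int_0^\infty e^{-\rho t}\,[\cosh x_t-v_i\sinh x_t]\,dt.\tag{2}$$
I call $L_i$ his *loss*. Substituting $-v_i=\dot x_t+V_i$ and integrating by parts gives
$$L_i=-\cosh x+\int_0^\infty e^{-\rho t}\,[(1+\rho)\cosh x_t+V_i\sinh x_t]\,dt.\tag{3}$$
Since $|x_t|\le|x|+Nt$ and $\rho>N$, the integrands decay exponentially. This justifies the integrations by parts and the differentiations under the integral sign used below.

## 4 The Planner's Problem

A profile of plans is *efficient* if it maximizes the sum of payoffs given the pooled index. Let $\gamma:=\rho/N$, and define
$$F(x):=e^{-|x|}-\tfrac1\gamma e^{-\gamma|x|},\qquad u^*(x):=g-\frac{gF(x)}{2\cosh x}.$$
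Let $v^x$ be the risky plan with tilt $\operatorname{sgn}x$ until time $|x|/N$ and tilt $0$ afterwards. Distinct indices give distinct plans. The following is the $N$-player form of Klein's (2013) Proposition 4.1 under (1), with a description of all optimal profiles added.

**Proposition 4.1 (Planner's Solution)** *A profile is efficient if and only if all plans are risky and $\sum_jv_j=Nv^x$. For risky plans, this is equivalent to $|x_t|=(|x|-Nt)^+$ for all $t$. Every efficient profile gives each player $u^*(x)$.*

PROOF: See Appendix B. ∎

The planner thus moves the belief toward one half as fast as is feasible, and then keeps it there.

## 5 Equilibria of the Non-Cooperative Game

A *myopic reply* to the partners' risky plans is a risky plan with $v_i=\operatorname{sgn}x_t$ whenever $x_t\neq0$. One always exists. Indeed, the inclusion $\dot x_t\in-V_i(t)-\operatorname{Sgn}x_t$, with $\operatorname{Sgn}0=[-1,1]$, has a solution (Filippov, 1988), which is unique because $\operatorname{Sgn}$ is monotone.

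**Proposition 5.1 (Efficient Partners Are the Worst Partners)** *Suppose player $i$ knows $x$ and his partners' plans, and that these plans are risky.*

*(i) A myopic reply gives him at least $u^*(x)$.*

*(ii) If $V_i=(N-1)v^x$, no risky plan gives him more than $u^*(x)$. Otherwise, some risky plan gives him strictly more.*

PROOF: (i) Under a myopic reply, the bracket in (2) equals $e^{-|x_t|}$. As the index moves at speed at most $N$,
$$L_i=\int_0^\infty e^{-\rho t-|x_t|}dt\le\int_0^\infty e^{-\rho t-(|x|-Nt)^+}dt.\tag{4}$$
The right-hand side is the loss in an efficient profile.

(ii) By symmetry, let $x\ge0$, and put $T=x/N$. Suppose $V_i=(N-1)v^x$. Before $T$, every feasible path has $x_t\ge x-Nt\ge0$, and the bracket in (3) is increasing in $x_t$ on that range. After $T$, the bracket is minimized at $x_t=0$. So the efficient path minimizes (3) pointwise.

Conversely, suppose no risky plan gives more than $u^*(x)$. Then (4) binds for the myopic reply $v_i$. Hence all tilts equal $1$ before $T$, while $x_t=0$ and $V_i=-v_i$ after $T$. Replace $v_i$ by $(1-\varepsilon)v_i$ after $T$. The index becomes $\varepsilon Z_t$, where $Z_t:=\int_T^tv_i$, and (2) gives
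$$\frac{dL_i}{d\varepsilon}\Big|_{\varepsilon=0}=-\int_T^\infty e^{-\rho t}Z_t\dot Z_t\,dt=-\frac\rho2\int_T^\infty e^{-\rho t}Z_t^2\,dt.\tag{5}$$
This derivative cannot be negative, so $Z\equiv0$. Thus $V_i=0$ after $T$. ∎

For very high stakes, Lemma A.1 shows that nobody uses the safe arm and that the game in plans has a unique equilibrium. By Proposition 5.1(ii), if $x$ is commonly known, this equilibrium has everybody use $v^x$. Free-riding is therefore no obstacle to efficiency at these stakes. Private information is.

A *mechanism* collects unverifiable reports of the signals before play and privately recommends a plan to each player, possibly at random. It is *incentive compatible* if no player gains from misreporting, disobeying, or both. By the revelation principle (Myerson, 1982; Forges, 1986), this covers all equilibria of pre-play communication with unverifiable messages and no transfers. A mechanism is *efficient* if, for each signal profile, its recommendations are almost surely efficient.

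**Proposition 5.2 (No Efficient Mechanism)** *Suppose that at least one player is informed and that the pooled index is never zero. Then no incentive-compatible mechanism is efficient.*

PROOF: Suppose there is one. I first show that it recommends $v^x$ to everybody.

Condition on player $i$'s signal and recommendation $v_i$. Let $X$ be the set of pooled indices with positive conditional probability, and let $T_i:=\max_{x\in X}|x|/N$. By Proposition 4.1, $v_i=\operatorname{sgn}x$ on $[0,|x|/N)$ for each $x\in X$. As $0\notin X$, all elements of $X$ have the same sign, and $v_i$ equals that sign until $T_i$. From $T_i$ on, $x_t=0$ whichever element of $X$ is true. By (5) with $T=T_i$, obedience then requires $v_i=0$ after $T_i$. Hence, almost surely,
$$v_i=\operatorname{sgn}(x)\,\mathbf 1_{[0,T_i)}\quad\text{with}\quad T_i\ge|x|/N\quad\text{for all }i.$$
Since $\sum_iv_i=Nv^x$, every $v_i$ equals $v^x$.

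Now let an informed player with signal $\ell_i$ report $\ell_i'\ne\ell_i$. Everybody is told to use $v^{x'}$, where $x'=x+\ell_i'-\ell_i$. From this recommendation the liar learns $x'$, and hence $x$. As $v^{x'}\ne v^x$, he can obtain strictly more than $u^*(x)$ by Proposition 5.1(ii), whatever the other signals are. Truth-telling gives him $u^*(x)$. ∎

The condition on the pooled index holds for all but finitely many priors. It cannot simply be dropped, as the remark after Lemma A.2 shows.

One might hope that hard evidence would help. In the *disclosure game*, a single informed player either publicly proves his signal or stays silent. In the *cheap-talk game*, the informed players simultaneously send public messages from finite sets. Mixed strategies are allowed. In both games, I consider perfect Bayesian equilibria: after any messages, the players' beliefs derive from a common public belief, and their plans form an equilibrium given those beliefs.

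**Proposition 5.3 (No Disclosure)** *Let stakes be very high and let only player 1 be informed.*

*(i) Never disclosing is an equilibrium of the disclosure game. In every equilibrium, at most one signal realization is disclosed with positive probability, and all plans on the path of play are those of the game without communication.*

*(ii) The conclusion about plans also holds in every cheap-talk equilibrium in which some message sent with positive probability identifies the signal.*

PROOF: By Lemma A.1 and symmetry, each message induces the uninformed players to use one and the same risky plan. A message that identifies the pooled index $x$ induces $v^x$ and gives player 1 the payoff $u^*(x)$. By Proposition 5.1, every message gives this type at least $u^*(x)$, and strictly more unless it also induces $v^x$.

Silence is therefore always optimal in the disclosure game, and a type $x$ discloses only if silence induces $v^x$. This can be true of at most one type. In case (ii), every message must induce the plan $v^x$ of the identified type.

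In either case, the uninformed use the same plan after all messages on the path, and each type of player 1 uses his unique best reply to it. That plan is optimal for an uninformed player conditional on each message, so it is optimal unconditionally. The plans thus form the unique equilibrium of the game without communication. ∎

Silence can be costly. Let $\bar x=0$, and let player 1 have a symmetric binary signal $\pm\ell$. By Lemma A.2, the others split their resources equally until the first breakthrough, which arrives at rate at most $(N+1)\lambda/2$. Each of them therefore falls short of $g$ by at least $\frac{rg}{2r+(N+1)\lambda}$, however large $\ell$ is. Disclosure would cut this shortfall to $g-u^*(\ell)$, which vanishes as $\ell\to\infty$. Even a player who is all but certain of the truth keeps it to himself.

Proposition 5.3 leaves room for coarse messages. In large teams, these fail as well.

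**Proposition 5.4 (Large Teams)** *Let stakes be very high. Fix all parameters other than $N$, including the signal distributions of $K$ informed players, and let the other $N-K$ players be uninformed. For every $\varepsilon>0$, if $N$ is large enough, then in every equilibrium of the cheap-talk game the public belief after any messages on the path is within $\varepsilon$ of the prior.*

PROOF: See Appendix B. ∎

## 6 Generalized Monitoring and News

In this section, I remove the safe arm. This isolates the choice between hypotheses from threats to stop working, which could matter once deviations can be detected.

Suppose first that allocations are observed with a delay $\Delta>0$. A pure strategy now maps the partners' plans into one's own, in such a way that one's plan on $[0,t+\Delta]$ depends only on theirs on $[0,t]$. Outcomes and myopic replies are then defined by induction over intervals of length $\Delta$.

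**Proposition 6.1 (Observed Allocations)** *Suppose there is no safe arm and at least one player is informed. For any delay $\Delta>0$, the cheap-talk game has no pure-strategy equilibrium in which the messages reveal all signals.*

PROOF: See Appendix B. ∎

Now return to unobserved allocations. Let a unit of resource generate public events at rate $\lambda_1\ge0$ on the good arm and at rate $\lambda_0\ge0$ on the bad arm, with $\lambda_0\ne\lambda_1$. Expected flow payoffs are normalized to $g$ and $0$. Events are *breakthroughs* if $\lambda_1>\lambda_0$, as in Keller & Rady (2010), and *breakdowns* if $\lambda_1<\lambda_0$, as in Keller & Rady (2015). A plan is now a predictable function of the history of events.

Let $u^*(x)$ again denote the planner's per-capita value. The proof below shows that it is attained when everybody uses the current favorite. At a tie, players split equally under breakthroughs and all use A under breakdowns. I call a team *trusting* if its members announce their signals and then follow this policy. They start from the announced pooled index and update it as if everybody complied, counting every event on either arm.

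**Proposition 6.2 (Breakthroughs and Breakdowns)** *Suppose there is no safe arm.*

*(i) If $\lambda_1>\lambda_0$, a player who knows $x$ and his partners' plans obtains at least $u^*(x)$ from a myopic reply. If his partners are truthful and trusting, every false report lets him obtain strictly more than $u^*(x)$, whatever the signals are.*

*(ii) If $\lambda_1<\lambda_0$, no profile of plans gives any player more than $u^*(x)$. Truthful reports followed by trusting play form a Nash equilibrium.*

PROOF: See Appendix B. ∎

A breakdown warns a player about the arm on which it occurs. He therefore wants his partners on the arm he is using, which is also where the planner wants them.

## 7 Conclusion

High stakes remove the conflict over how much to experiment. When news consists of breakthroughs, they leave a conflict over who should test the less likely hypothesis. This conflict does no harm under a common belief, but it gives privately informed players a reason to keep that common belief from forming.

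I have not ruled out informative coarse messages in small teams. Nor do my results cover mediation during play, or threats of using the safe arm when allocations are observed.

# Appendix

## A Auxiliary Results

**Lemma A.1** *Let stakes be very high. Let the players have a common prior over the state and finitely many type profiles, each with positive probability in both states. Then the game in plans has a unique Bayesian Nash equilibrium, and its plans are pure and risky. Best replies to risky plans are unique.*

PROOF: Replace a player's safe share $\sigma_i$ by an equal split between A and B. In either state, his flow payoff changes by $\sigma_i(g/2-s)\ge0$, and the breakthrough rate rises by $\lambda\sigma_i/2$. So plans that are not risky are strictly dominated.

Represent risky plans by $z_i(t):=\int_0^tv_i$. These form a convex set that is compact under locally uniform convergence. Player $i$ minimizes $\sum_\omega w(\omega)L_i(\omega)$ over type profiles $\omega$, where
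$$w(\omega):=\frac{\Pr(\omega)}{2\cosh x(\omega)}=\sqrt{\Pr(\omega,A)\Pr(\omega,B)}.$$
As $|V_i|<1+\rho$, (3) is strictly convex in $z_i$. Best replies are therefore unique, even against mixtures. Losses are jointly continuous, since convergence of the $z_j$ implies weak convergence of the $v_j$ on bounded intervals. An equilibrium thus exists by Glicksberg's (1952) fixed-point theorem.

Suppose $z$ and $z+h$ are both equilibria. For a given $\omega$, put $H:=\sum_ih_i$ and $Q:=\frac12(H^2+\sum_ih_i^2)$. Let $\varphi_\omega(\varepsilon)$ be the sum over $i$ of the derivatives of $L_i$ with respect to $z_i$ in the direction $h_i$, evaluated at $z+\varepsilon h$. By (2),
$$\varphi_\omega(\varepsilon)=\int_0^\infty e^{-\rho t}\Big[-(H+\dot H)\sinh x_t+\sum_iv_ih_i\cosh x_t\Big]dt.$$
Differentiating and then integrating by parts gives
$$\begin{aligned}\varphi_\omega'(\varepsilon)&=\int_0^\infty e^{-\rho t}\Big[(H^2+\dot Q)\cosh x_t-H\sum_iv_ih_i\sinh x_t\Big]dt\\&=\int_0^\infty e^{-\rho t}\Big[(H^2+\rho Q)\cosh x_t+\sum_iv_i(Q-Hh_i)\sinh x_t\Big]dt.\end{aligned}$$
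The numbers $Q-Hh_i$ are nonnegative and sum to $NQ-H^2$. So the last bracket is at least $(2H^2+rQ)\cosh x_t$. If $h\neq0$, then $\sum_\omega w\varphi_\omega$ is strictly increasing on $[0,1]$. But the first-order conditions make it nonnegative at $0$ and nonpositive at $1$. Hence $h=0$. ∎

**Lemma A.2** *Let stakes be very high, $\bar x=0$, and $\Pr(\ell_i=l\mid A)=\Pr(\ell_i=-l\mid B)$ for all $i$ and $l$. In the equilibrium without communication, player $i$'s tilt is $\operatorname{sgn}\ell_i$ until time $|\ell_i|$ and $0$ afterwards.*

PROOF: The weight $w$ is proportional to $\prod_jw_j(\ell_j)$, where each $w_j$ is even. Put $y_j:=\ell_j-z_j$, so that $x_t=\sum_jy_j$. Under the stated plans, each partner's $y_j$ is odd in $\ell_j$, and $|y_j|$ is nonincreasing in $t$. Given his signal, player $i$'s objective is therefore proportional to
$$\int_0^\infty M\,[\cosh y_i-v_i\sinh y_i]\,dt=-M(0)\cosh\ell_i+\int_0^\infty(M-\dot M)\cosh y_i\,dt,$$
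where $M(t):=e^{-\rho t}\prod_{j\ne i}\sum_{\ell_j}w_j\cosh y_j$ is positive and decreasing. The stated plan minimizes $|y_i|$ at every date. ∎

For $N=2$ and signals $\ell_1,\ell_2\in\{-\ell,\ell\}$, these plans satisfy $v_1+v_2=2v^x$ and are thus efficient. In this example, the pooled index can be zero.

For general news, define
$$c:=\tfrac{\lambda_1-\lambda_0}2,\qquad\bar\lambda:=\tfrac{\lambda_1+\lambda_0}2,\qquad\kappa:=\sqrt{\lambda_0\lambda_1},\qquad J:=\tfrac12\ln\tfrac{\lambda_1}{\lambda_0},$$
and
$$\mathcal A\phi:=-c\phi'+\kappa\phi(\cdot+J)-\bar\lambda\phi,\qquad\mathcal B\phi:=c\phi'+\kappa\phi(\cdot-J)-\bar\lambda\phi.$$
If $\kappa=0$, the shifted terms are omitted. Otherwise, $c=\kappa\sinh J$ and $\bar\lambda=\kappa\cosh J$. Derivatives at $0$ are taken from the right.

**Lemma A.3** *There is a bounded, even, Lipschitz function $F$, continuously differentiable on $[0,\infty)$, with*
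$$rF=re^{-x}+N\mathcal AF\quad\text{on }[0,\infty),\tag{A.1}$$
*such that $D:=(\mathcal A-\mathcal B)F$ has the following properties. If $c>0$, then $D(0)=0$ and $0<ND(x)<2r\sinh x$ for $x>0$. If $c<0$, then $D\le0$ on $[0,\infty)$.*

PROOF: *Case $c>0$.* The expression $N(c\gamma+\kappa e^{-\gamma J}-\bar\lambda)$ vanishes at $\gamma=1$ and tends to infinity with $\gamma$. So it equals $r$ for some $\gamma>1$. With this $\gamma$, the function $F$ of Section 4 solves (A.1), and $D(0)=0$.

The function $G:=-F'$ is odd and equals $e^{-x}-e^{-\gamma x}$ for $x\ge0$. It is subadditive there, since $G(a+b)=e^{-a}G(b)+e^{-\gamma b}G(a)$. I claim that
$$\Gamma(x,a):=2G(x)\cosh a-G(x+a)-G(x-a)>0\quad\text{for all }x,a>0.$$
For $a\le x$, we have $\Gamma=2e^{-\gamma x}(\cosh\gamma a-\cosh a)>0$. For $a>x$, subadditivity gives $G(a+x)-G(a-x)\le2G(x)$, and the claim follows.

Let $x>0$, and note that $N\mathcal AG=-re^{-\gamma x}$. If $\kappa>0$, we obtain
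$$D(x)=\kappa\int_0^J\Gamma(x,a)\,da>0,\qquad D'(x)=\tfrac{2r}Ne^{-\gamma x}-\kappa\Gamma(x,J).$$
If $\kappa=0$, then $D=2cG>0$ and $D'=\frac{2r}Ne^{-\gamma x}-2\bar\lambda G$. Either way, $ND'<2r$, so that $ND(x)<2rx<2r\sinh x$.

*Case $c<0$.* If $\kappa=0$, take $F=re^{-|x|}/(r+N\lambda_0)$, for which $D=-2cF'<0$ on $[0,\infty)$. Otherwise, put $b:=-c$ and $d:=-J$. For bounded measurable $\phi$ on $[0,\infty)$, let
$$(R\phi)(x):=\int_0^\infty e^{-(r+N\bar\lambda)t}\phi(x+Nbt)\,dt.$$
This is the unique bounded, locally absolutely continuous solution $\chi$ of $(r+N\bar\lambda)\chi-Nb\chi'=\phi$. As $\kappa<\bar\lambda$, the map
$$F\mapsto R\big[re^{-x}+N\kappa F(|x-d|)\big]$$
is a contraction on bounded continuous functions. The even extension of its fixed point solves (A.1). That equation shows that $F'$, and hence $D$, is bounded and Lipschitz on $[0,\infty)$, and that $F$ is twice continuously differentiable on $(0,\infty)\setminus\{d\}$.

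Let $f:=e^{-|x|}$. By symmetry, $(r-N\mathcal B)F=rf$ for $x<0$. So, for $x\neq0$,
$$(r-N\mathcal A)F=rf-ND\,\mathbf 1_{\{x<0\}}.$$
Apply $\mathcal A-\mathcal B$ at a point $x>0$ other than $d$. The operators have constant coefficients and commute, so
$$(r-N\mathcal A)D(x)=r(\mathcal A-\mathcal B)f(x)-N\kappa D(x-d)\mathbf 1_{\{x<d\}}.$$
The values of $D$ at negative arguments cancel, which leaves
$$D=R\big[r(\mathcal A-\mathcal B)f+N\kappa D(x-d)\mathbf 1_{\{x>d\}}\big]\quad\text{on }[0,\infty).$$
Here $(\mathcal A-\mathcal B)f=\kappa(e^{-|x-d|}-e^{d-x})\le0$. Taking suprema over $[0,\infty)$ gives $\sup D^+\le\frac{N\kappa}{r+N\bar\lambda}\sup D^+$, whence $D\le0$. ∎

## B Proofs

Throughout, $n_j$ and $\sigma_j$ denote player $j$'s shares on the underdog and on the safe arm. At a tie, A counts as the favorite.

### Proof of Proposition 4.1

For arbitrary plans, the index still satisfies $\dot x_t=-\sum_j(k_{j,A}-k_{j,B})$. Write $y:=|x_t|$, $G:=-F'$ and $S_t:=\exp(-\int_0^t\sum_j(1-\sigma_j))$. As in (2),
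$$\frac{2\cosh x}g(g-u_i)=\int_0^\infty re^{-rt}S_t\Big[e^{-y}+2n_i\sinh y+\sigma_i\Big(2\big(1-\tfrac sg\big)\cosh y-e^{-y}\Big)\Big]dt.$$
Next, differentiate $e^{-rt}S_tF(x_t)$ and use $\rho F(y)-NG(y)=re^{-y}$. This yields
$$F(x)=\int_0^\infty e^{-rt}S_t\Big[re^{-y}+2G(y)\sum_jn_j-(F(y)-G(y))\sum_j\sigma_j\Big]dt.$$
Subtracting and summing over $i$, we find
$$\frac{\cosh x}g\sum_i(u^*(x)-u_i)=\int_0^\infty e^{-rt}S_t\Big[(r\sinh y-NG(y))\sum_jn_j+\frac{r\cosh y}g(u^*(y)-s)\sum_j\sigma_j\Big]dt.$$
The first coefficient vanishes at $y=0$. It is positive for $y>0$, as $G(y)<(\gamma-1)y=ry/N$. The second coefficient is positive, since (1) gives
$$u^*(y)\ge u^*(0)=\frac{r+N\lambda}{2r+N\lambda}\,g>s.$$
Efficiency thus means that nobody uses the safe arm and that everybody uses the favorite whenever $x_t\ne0$. This is the stated condition. Under it, the bracket in (2) equals $e^{-|x_t|}$ for every player, so each obtains $u^*(x)$. ∎

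### Proof of Proposition 5.4

*Step 1: Payoffs after the messages.* Fix a message profile on the path, with public index $y$. By Lemma A.1, continuation plans are pure and risky. Measure time by $\tau=Nt$, and let $Z(\tau)$ be the integral of the uninformed players' average equilibrium tilt. Put $\eta:=2(K+1)/N$. Even if one player deviates, the pooled index at $\tau$ is within $\eta\tau$ of $x-Z(\tau)$.

Let $\psi(a,v):=\cosh a-v\sinh a$. This is a nonnegative combination of $e^a$ and $e^{-a}$. Shifting $a$ by at most $\eta\tau$ therefore multiplies it by a factor between $e^{-\eta\tau}$ and $e^{\eta\tau}$.

Consider a player whose own belief after the messages has index $\xi$, so that
$$\mathrm E\Big[\frac{e^{\pm x}}{2\cosh x}\Big]=\frac{e^{\pm\xi}}{2\cosh\xi}.$$
Write his payoff from a best reply $v$ as $g-\frac{rg}{2N\cosh\xi}\Lambda$. Comparing $v$ with the plan $\operatorname{sgn}(\xi-Z)$ gives
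$$\int_0^\infty e^{-(\gamma+\eta)\tau}\psi(\xi-Z,v)\,d\tau\le\Lambda\le\int_0^\infty e^{-(\gamma-\eta)\tau-|\xi-Z|}\,d\tau.\tag{B.1}$$
Moreover, $\psi(a,v)=e^{-|a|}+(|\sinh a|-v\sinh a)$, where the last term is nonnegative.

*Step 2: The limit.* Apply (B.1) to the uninformed players, for whom $\xi=y$, and average over them. For large $N$,
$$\int_0^\infty e^{-(\gamma+\eta)\tau}\big[\,|\sinh(y-Z)|-\dot Z\sinh(y-Z)\big]d\tau\le\frac1{\gamma-\eta}-\frac1{\gamma+\eta}.$$
The right-hand side vanishes as $N\to\infty$, because $\gamma=1+r/N$.

Take a sequence along which $y$ and $\xi$ converge. Any locally uniform limit point of $Z$ satisfies $\dot Z=\operatorname{sgn}(y-Z)$ almost everywhere on $\{Z\neq y\}$. By compactness, $Z$ therefore converges to $Z^y(\tau):=\operatorname{sgn}(y)\min\{\tau,|y|\}$. By (B.1),
$$\Lambda\to U(\xi,y):=\int_0^\infty e^{-\tau-|\xi-Z^y(\tau)|}\,d\tau.$$

*Step 3: Messages.* Let $\mu_i(m)$ be half the log-likelihood ratio of player $i$'s on-path message $m$. It lies between the smallest and the largest signal that sends $m$. By conditional independence, the public index is $\bar x+\sum_i\mu_i(m_i)$.

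Suppose the claim fails. Then, along a sequence $N\to\infty$, some player $i$ has a message with $|\mu_i|$ bounded away from zero. Since $\mathrm E[e^{2\mu_i}\mid B]=1$, he has on-path messages $m,m'$ with $\mu_i(m')-\mu_i(m)\ge\delta$, for a fixed $\delta>0$.

Some type $\ell_i\ge\mu_i(m')$ sends $m'$. Hence there is an on-path profile of the others' messages given which this type weakly prefers $m'$ to $m$. Let $y'$ and $y$ be the two resulting public indices, and let $\xi$ be his own index. Passing to a subsequence, we have in the limit
$$y<y'\le\xi\qquad\text{and}\qquad U(\xi,y')\le U(\xi,y).$$
Yet at each $\tau$, either $Z^y=Z^{y'}$ or $Z^y<Z^{y'}\le y'\le\xi$, and the latter holds for large $\tau$. So $U(\xi,y)<U(\xi,y')$, a contradiction. ∎

### Proof of Proposition 6.1

Suppose there is such an equilibrium. Inequality (4) applies to the plans that are realized. So a player who knows the pooled index can secure $u^*$, whatever he has reported. By Proposition 4.1, play after truthful messages is then efficient and gives everybody exactly $u^*$. It thus suffices to find a lie that gives strictly more for one realization of the others' signals.

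Fix such a realization and two signals of an informed player. By symmetry between the arms, we may label the two pooled indices $x\ne x'$ so that $|x|\le x'$. Let the truth be $x$, and let the player pretend that it is $x'$. His partners then use A until $x'/N$ unless they observe a deviation.

If $x<0$, let him play myopically. On an initial interval his partners use A, so $\sum_jv_j\ge N-2\ge0$ and $x_t\le x$. Hence (4) is strict.

If $x\ge0$, put $T=x/N$ and $\delta=\min\{\Delta,(x'-x)/(2N)\}$. For $\varepsilon\in(0,\delta)$, let him use A until $T+\varepsilon$ and play myopically afterwards. Relative to efficient play, his loss rises by $O(\varepsilon^2)$ on $[T,T+\varepsilon]$. On $[T+\varepsilon,T+\varepsilon+\delta]$, his partners still use A, so $x_t\le-N\varepsilon$. There, his loss falls by at least
$$(1-e^{-N\varepsilon})\,\delta\,e^{-\rho(T+2\delta)}.$$
Later, the bracket in (2) is at most its efficient value of $1$. For small $\varepsilon$, he gains strictly. ∎

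### Proof of Proposition 6.2

Between events, $\dot x_t=-c\sum_jv_j$. The index jumps by $J$ at an event on A and by $-J$ at an event on B. Per unit of resource, these events have intensities $\bar\lambda\pm c\tanh x_t$. If $\kappa>0$, these equal $\kappa\cosh(x_t\pm J)/\cosh x_t$.

For bounded $\phi$, a unit on A therefore contributes $\mathcal A\phi/(2\cosh)$ to the expected rate of change of $\phi/(2\cosh)$, and a unit on B contributes $\mathcal B\phi/(2\cosh)$. This remains true if $\kappa=0$, with $\phi/(2\cosh)$ and all losses set to zero once the state is known.

Take $F$ and $D$ from Lemma A.3. Dynkin's formula and (A.1) give
$$\frac{F(x)}{2\cosh x}=\mathrm E\int_0^\infty e^{-rt}\,\frac{re^{-|x_t|}+D(|x_t|)\sum_jn_j}{2\cosh x_t}\,dt.$$
A kink of $F$ at zero is harmless: $\sum_jv_j=0$ almost everywhere on $\{t:x_t=0\}$, so the derivative terms cancel there. Player $i$'s expected flow shortfall from $g$ is $g(e^{-|x_t|}+2n_i\sinh|x_t|)/(2\cosh x_t)$. Hence
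$$u_i=g-\frac{gF(x)}{2\cosh x}+g\,\mathrm E\int_0^\infty e^{-rt}\,\frac{D(|x_t|)\sum_jn_j-2rn_i\sinh|x_t|}{2\cosh x_t}\,dt.\tag{B.2}$$
By Lemma A.3, the sum over $i$ of the integrands is nonpositive, and it vanishes under the policy of Section 6. That policy is thus efficient, and $u^*=g-gF/(2\cosh)$.

If $\lambda_1<\lambda_0$, then $D\le0$, and (B.2) gives $u_i\le u^*(x)$ for all plans. Truthful and trusting play attains this bound for every signal profile. This proves (ii).

Now let $\lambda_1>\lambda_0$. A myopic reply is constructed between events as in Section 5. By (B.2), it yields at least $u^*(x)$. It yields strictly more if, with positive probability, some partner uses the underdog for a positive length of time while $x_t\ne0$.

It remains to show that every lie is strictly profitable. The liar learns $x$ from the others' reports. If $\lambda_0=0$, Proposition 5.1(ii) applies, so assume $\lambda_0>0$. Let $x_t'$ be the index tracked by the partners, with $x_0'>x_0$ by symmetry, and let the liar play myopically.

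It suffices to reach a situation with $x_t<\min\{0,x_t'\}$ with positive probability. If $x_t'\ge0$ there, the partners are using the underdog A. If $x_t'<0$, everybody uses B. Absent events, both indices then rise at the same speed until $x_t'=0>x_t$, and the partners begin to use A.

Such a situation obtains at the outset if $x_0<0$. Otherwise, absent events, everybody uses A until $x_t=0<x_t'$. If $N\ge3$, then $x_t$ turns negative. If $N=2$, the liar holds $x_t$ at zero by using B. With positive probability, the next event occurs on B before $x_t'$ reaches zero. After it, $x_t=-J<\min\{0,x_t'\}$. ∎
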